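# Tight Bounds on the Cache Needed for Bit Centering

Claude

*Autonomous unpublished manuscript*

## Abstract

Bit centering evaluates a gradient difference $\nabla f_i(o+\delta)-\nabla f_i(o)$ in low precision, using a *cache* that a host precomputes from a high-precision offset $o$. We determine the worst-case size of this cache when it must work at every offset. Suppose there are $d$ parameters and $N$ examples, and the format has $p$ mantissa bits and $e$ exponent bits.

If the loss is only assumed to be strongly convex with Lipschitz gradient, the worst case is $\Theta_d(N2^{e+dp})$ bits once the deltas are small enough. If the loss is definable in an o-minimal structure, as any fixed program built from arithmetic, exp, log and branches is, then $d(p+e+\log_2N)+O(1)$ bits suffice for the entire data set. The constant depends on the loss, including $d$, but not on the data or the format. This bound also covers discontinuous gradients, provided a rounding-sized backward error in $\delta$ is allowed. The squared hinge loss attains it up to an additive constant depending on $d$.

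These bounds do not restrict running time. For semialgebraic losses with rational coefficients and low-precision data, a cache larger by a loss-dependent factor can be decoded without high-precision arithmetic.

**Keywords:** low-precision training, bit centering, lower bounds, metric entropy, o-minimal structures

## 1. Introduction

A low-precision accelerator can train a model to high accuracy if a host occasionally helps it. The HALP algorithm of Aberger et al. (2019) arranges this through bit centering. The model is written as $o+\delta$, where the host holds the offset $o$ and the accelerator updates the small delta $\delta$. Once per epoch, the host prepares a low-precision cache. From it, the accelerator computes gradient differences with an error proportional to $\|\delta\|$, so the error shrinks as training converges.

The cache is the price of this guarantee. General HALP stores, for every example, numbers attached to the nonlinear nodes of its computation graph. Its rule for a general primitive is to cache the rounded argument, which is justified when the primitive has a Lipschitz derivative.

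That rule fails at a kink. Take $g(w)=\max(0,w-1)$, the gradient of a squared hinge loss, and let $o=1-t$ for a tiny $t>0$. Then $o$ rounds to $1$. At $\delta=t$ the true difference is $0$, while the computed difference is $t$. No fixed increase in precision repairs this. A special rule for this primitive does, but that leaves two questions. Which losses can be bit-centered with a small cache, and how small can the cache be?

In this paper we show that Lipschitz continuity of the gradient is far from enough: the cache may have to be a lookup table for every example. For losses given by formulas, however, one cache serves the whole data set. Up to an additive constant, its size is that of *$d$ low-precision numbers and $d$ example indices*.

The main idea is to let the host probe the function where it is most sensitive to the offset. We prove that $d$ suitably chosen probes control the function at all inputs and at all scales of the format. The probe locations move with the offset, but they too need to be known only in low precision.

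The contributions are as follows, and Table 1 summarizes them.

- Section 3 formalizes the cache problem and solves it explicitly for the squared hinge loss.
- Section 4 proves two lower bounds, one for the squared hinge loss and one for general losses with Lipschitz gradients.
- Section 5 gives the main result, a matching upper bound for every definable loss. It also treats decoding, and shows that the backward error cannot be dropped.

| Class | Guarantee | Worst-case cache, in bits |
|---|---|---|
| Lipschitz gradient | accurate | $\Theta_d(N2^{e+dp})$ |
| Definable, Lipschitz gradient | accurate | $d(p+e+\log_2N)\pm O(1)$ |
| Definable, possibly discontinuous | stable | $d(p+e+\log_2N)\pm O(1)$ |

Table 1: Cache sizes for the guarantees of Definition 2. The $O(1)$ terms depend on the loss, including $d$.

## 2. Related work

Bit centering was introduced by De Sa et al. (2018) and developed into an arithmetic by Aberger et al. (2019). The latter give rules for individual operations and prove that their error bounds survive composition. Similar rules appear in computational divided differencing (Reps and Rall, 2003), where Vavasis (2013) points to branching code as the obstacle to full generality. Griewank et al. (2017) build secant models for programs containing absolute values. These approaches transform a program operation by operation. Our bounds concern the function it computes, and allow branches. Recent lower bounds for low-precision learning (Kim, 2026; Wang and Mahoney, 2026) study gradient bits and rounding noise. We know of no earlier bounds on the optimal cache.

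The best general upper bound that follows directly from earlier work comes from counting sign patterns (Warren, 1968; Goldberg and Jerrum, 1995; Basu, 2010). As Section 5 explains, it gives about $d^2$ low-precision numbers. We reduce this to $d$, which is optimal.

Our problem is one of metric entropy. Kolmogorov and Tikhomirov (1959) determined the entropy of Lipschitz classes, and Theorem 5 adapts their bump construction. A bounded $d$-dimensional definable subset of a fixed Euclidean space has covering numbers $O(\varepsilon^{-d})$ (Yomdin and Comte, 2004). That theorem does not apply to a family of functions, and a general definable metric can have a larger dimension than its underlying set (Maříková and Walsberg, 2015). Our main lemma rules this out for the metrics that arise here.

Several ideas in the proof come from elsewhere. Bases of nearly maximal volume are the barycentric spanners of Awerbuch and Kleinberg (2004). Selecting extremal points definably and bounding the variation along them follows Kurdyka (1998). Describing a hypothesis by a few examples is sample compression, studied for o-minimal classes by Johnson and Laskowski (2010). Replacing a precise vector by an equivalent one with a short description recalls Frank and Tardos (1987).

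## 3. The Cache of a Bit-Centered Computation

### 3.1 Notation

A format with $p$ mantissa bits, $e$ exponent bits and bias $B\in\mathbb Z$ is the set
$$\mathbb F=\{0\}\cup\{\pm2^{B+r}(1+j2^{-p}) : 0\le r<R,\ 0\le j<2^p\},\qquad R=2^e .$$
We write $\varepsilon=2^{-p}$ for its precision, $\eta=2^B$ for its underflow threshold and $M=2^{B+R}$ for its overflow threshold. Throughout, $p\ge3$ and $R\ge2p$, as in `float16` and `bfloat16`. In HALP, $B\to-\infty$ as training converges.

The map $\operatorname{clip}$ acts on each coordinate. It replaces magnitudes below $\eta$ by $0$ and magnitudes above $M$ by $M$. Norms are Euclidean, and $\mathbf e_j$ is the $j$th unit vector.

Let $g(w;x)\in\mathbb R^n$ be a function of parameters $w\in\mathbb R^d$ and an example $x\in\mathbb R^q$. In training, $g$ is the gradient of the loss and $n=d$. For examples $x_1,\dots,x_N$, put
$$\Delta_i(o,\delta)=g(o+\delta;x_i)-g(o;x_i).$$

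**Definition 1.** A *scheme with a $c$-bit cache* consists of a map $\operatorname{cache}:\mathbb R^d\to\{0,1\}^c$ and a decoder. Given $\operatorname{cache}(o)$, an index $i$ and a delta $\delta\in\mathbb F^d$, the decoder returns a vector $D\in\mathbb R^n$. Both maps may depend on $g$, the data and the format, including its bias.

We consider two guarantees.

**Definition 2.** Suppose every $g(\cdot\,;x_i)$ is $L$-Lipschitz, and let $A\geq1$. A scheme is *$A$-accurate* if
$$\|D-\Delta_i(o,\delta)\|\le A(\varepsilon L\|\delta\|+\eta)$$
for all $o$, all $i$, and all $\delta\in\mathbb F^d$ with $2L\|\delta\|\le M$.

For arbitrary $g$, a scheme is *stable* if for all $o$, $i$ and $\delta\in\mathbb F^d$ there are numbers $|\theta_j|,|\theta'_l|\le\varepsilon$ with
$$\delta'_j=(1+\theta_j)\delta_j,\qquad D_l=(1+\theta'_l)\operatorname{clip}\big(\Delta_i(o,\delta')\big)_l .$$

Accuracy has the form of Assumption 8 of Aberger et al., required here at every offset. The condition $2L\|\delta\|\le M$ excludes overflow. Stability is the usual mixed forward and backward error condition, and it makes sense for the discontinuous gradients of ReLU networks.

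For Lipschitz $g$, stability implies accuracy. If $2L\|\delta\|\le M$, no coordinate of $\Delta_i(o,\delta')$ exceeds $M$. Adding the errors in the input, in the output and from underflow gives
$$\|D-\Delta_i(o,\delta)\|\le\varepsilon L\|\delta\|+\varepsilon(1+\varepsilon)L\|\delta\|+\sqrt n\,\eta\le3\varepsilon L\|\delta\|+\sqrt n\,\eta. \tag{1}$$

### 3.2 Case Study: Squared Hinge Loss

Let $f_i(w)=\frac12\max(0,x_i^Tw-y_i)^2$ with $\|x_i\|^2\le L$. The natural cache holds all $N$ margins $m_i(o)=x_i^To-y_i$. In fact $d$ of them are enough.

**Proposition 3.** *For every offset $o$ there are at most $d$ examples, called pivots, whose vectors $x_j$ are linearly independent and which have the following property. If $|m_j(o')-m_j(o)|\le\frac{\varepsilon}{2d}|m_j(o)|$ for every pivot $j$, then*
$$\|\Delta_i(o',\delta)-\Delta_i(o,\delta)\|\le\varepsilon L\|\delta\|\qquad\text{for all } i \text{ and all }\delta\in\mathbb R^d.$$

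The host sends the pivot indices and their rounded margins, whose exponent range we ignore in this illustration. These determine a *surrogate offset* $o'$ through a linear system.

The pivots are chosen so that the gradients of $\ln|m_j(o)|$ span the largest possible volume. Every other logarithmic gradient is then a bounded combination of theirs. The general theorem uses the same principle.

## 4. Lower Bounds

Each pivot costs an index, an exponent and a mantissa. Our first theorem shows that all three are needed.

**Theorem 4.** *Let $N\ge d$. Consider the losses $\frac12\max(0,w_j-y)^2$ for $1\le j\le d$ and integers $1\le y\le\lfloor N/d\rfloor$, with $L=1$. If $2^p\ge32A$ and $M\le\frac12$, every $A$-accurate scheme for their gradients has a cache of at least*
$$d\big(p+e+\log_2\lfloor N/d\rfloor-\log_2(128A)\big)\ \text{ bits.}$$

Next we ask what the standard assumptions of convex optimization guarantee by themselves.

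**Theorem 5.** *For every $d$ and $A$ there are constants $c,p_0>0$ and a $\frac12$-strongly convex function $\phi:\mathbb R^d\to\mathbb R$ with $1$-Lipschitz gradient such that the following holds. Let $f_i(w)=\phi(w+i\mathbf e_1)$. For all $p\ge p_0$, all $e$ and $N$, and every bias $B\le B_0(p,e,N)$, an $A$-accurate scheme for $\nabla f_1,\dots,\nabla f_N$ needs at least*
$$cN2^{e+dp}\ \text{ bits,}$$
*even if the offsets are confined to the unit cube.*

*Conversely, any $N$ maps $\mathbb R^d\to\mathbb R^d$ that are $L$-Lipschitz have a $1$-accurate scheme with $O_d(N2^{e+dp})$ bits.*

For $d=1$ this is, up to a constant, one bit for every example and every representable delta. So the arithmetic of Aberger et al. cannot be extended to all losses with Lipschitz gradients while caching a bounded number of values per example. Some restriction on $B$ is unavoidable, since for moderate $B$ the host can simply send enough digits of $o$.

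## 5. Optimal Caches for Definable Losses

The loss in Theorem 5 has new detail at infinitely many scales. We now consider losses that cannot behave this way.

Fix an o-minimal expansion of the real field (van den Dries, 1998). Its *definable* sets include the semialgebraic sets and are closed under products, Boolean operations and projections. Each definable subset of $\mathbb R$ is a finite union of points and intervals. A function is definable if its graph is.

By Wilkie (1996), one such structure contains every fixed finite program built from arithmetic, roots, exp, log and comparisons. Derivatives, eigenvalues and unique minimizers of definable objects are again definable.

**Theorem 6.** *For every definable $g:\mathbb R^d\times\mathbb R^q\to\mathbb R^n$ there is a constant $C_g$ with the following property. For every format, every $N$ and all examples $x_1,\dots,x_N$, there is a stable scheme with outputs in $\mathbb F^n$ whose cache has at most*
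$$d\,(p+e+\log_2N)+C_g\ \text{ bits.}$$

By (1) and Theorem 4, none of the three coefficients can be reduced for this class. Individual losses may need less; linear regression needs no cache at all.

The theorem also bears on the precision that HALP requires. The convergence bound of Aberger et al. contains a constant $a_{\mathrm{lo}}$ that measures the error of the bit-centered gradient. They obtain it by compactness, and it depends on the computation graph and the data. For a definable $L$-Lipschitz gradient, (1) gives their error bound with $a_{\mathrm{lo}}$ equal to an absolute constant times $L$.

**Decoding in low precision.** The decoder in Theorem 6 is defined through a surrogate offset, which may itself have a long binary expansion. For semialgebraic losses that expansion never has to be written down.

**Theorem 7.** *Suppose the graph of $g$ is semialgebraic and defined over $\mathbb Q$. Suppose the examples are floating point vectors with $p$-bit mantissas and $e$-bit signed exponents. Then there is a stable scheme with a cache of $O_g(p+e+\log N)$ bits. Its decoder reads $O_g(1)$ examples and performs $O_g(p+e)$ arithmetic operations, shifts and comparisons, on integers of $O_g(p+e+\log N+\log(2+|B|))$ bits.*

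The term $\log(2+|B|)$ accounts for the integer bias, which HALP also stores. An offset accurate to the scale of the deltas would take about $|B|$ bits per coordinate.

**Why the backward error matters.** One could instead ask for a correctly rounded answer at the exact input $\delta$. That answer is determined by $O_g(N|\mathbb F|^{d+1})$ threshold conditions on $o$. Counting their patterns, by Fact A in the appendix, gives a cache of
$$d\big((d+1)(p+e)+\log_2N\big)+O_g(1)\ \text{ bits.}$$
For this stronger requirement, the quadratic dependence on $d$ is real.

**Proposition 8.** *Let $g(w)=\|w\|^2$ and $N=1$. A scheme that is stable with $\delta'=\delta$ needs at least $p\,d(d-1)/2$ bits.*

Thus allowing one rounding error in each coordinate of the input reduces the leading term by a factor of order $d$.

## 6. Conclusion

Strong convexity and a Lipschitz gradient give no useful bound on the cache of bit centering. For definable losses, the worst-case cache has the size of $d$ low-precision numbers and $d$ example indices, up to an additive constant.

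Two limitations remain. The lower bounds concern the arithmetic guarantee at all offsets, so they do not exclude training methods that converge under a weaker guarantee. We also have not estimated the constants in Theorems 6 and 7 or the host's running time. Whether a small cache can be decoded in time polynomial in the size of a deep network is left open.

## Appendix A. Proofs

### A.1 The case study and the lower bounds

We use the following observation twice. Let $V\subset\mathbb R^d$ be bounded. Choose a basis $v_1,\dots,v_r\in V$ of its span whose $r$-dimensional volume is at least $1/\lambda$ times the supremum over all such bases. Then
$$\text{every } v\in V \text{ equals } \textstyle\sum_jc_jv_j \text{ with all } |c_j|\le\lambda, \tag{2}$$
because replacing $v_j$ by $v$ multiplies the volume by $|c_j|$.

**Proof of Proposition 3.** Write $m_i=m_i(o)$ and $m_i'=m_i(o')$. Let $Z$ be the span of the $x_i$ with $m_i=0$, and choose a basis of $Z$ among them. For $m_i\ne0$, let $v_i$ be the projection of $x_i/|m_i|$ onto $Z^\perp$. Choose a maximum-volume basis among the $v_i$. The two bases give at most $d$ pivots with independent vectors $x_j$.

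Put $h=o'-o$. The hypothesis gives $h\perp Z$, and $|v_j^Th|\le\varepsilon/(2d)$ for pivots of the second kind. By (2),
$$|m_i'-m_i|\le\tfrac\varepsilon2|m_i|\qquad\text{for every } i.$$

Now $\Delta_i(o,\delta)=H(m_i,t)\,x_i$, where $t=x_i^T\delta$ and $H(m,t)=\max(0,m+t)-\max(0,m)$. If $|m_i|\ge2|t|$, then $m_i$ and $m_i'$ have the same sign and magnitude at least $|t|$, so $H(m_i,t)=H(m_i',t)$. Otherwise, since $H$ is $1$-Lipschitz in $m$, the two values differ by at most $\frac\varepsilon2|m_i|\le\varepsilon|t|$. Finally, $|t|\,\|x_i\|\le L\|\delta\|$. ∎

**Proof of Theorem 4.** Let $K$ be the power of two with $16A\le K<32A$. Let $T$ consist of the numbers $2^{B+r}(1+j\varepsilon)\in\mathbb F$ with $R/2\le r<3R/4$ and $K\mid j$. Then
$$|T|=\frac R4\cdot\frac{2^p}{K}\ge\frac{2^{p+e}}{128A}.$$
Every $t\in T$ satisfies $\eta\le\varepsilon t$ and $2t\le M$. Any $t<t'$ in $T$ satisfy $t'-t\ge K\varepsilon t'/2\ge8A\varepsilon t'$.

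Consider the offsets with coordinates $o_j=y_j-t_j$, where $1\le y_j\le\lfloor N/d\rfloor$ and $t_j\in T$. If two of them share a cache, accuracy forces their true differences at $\delta=t\mathbf e_j$, for $t\in T$, to agree within $4A\varepsilon t$. Suppose their $j$th coordinates are distinct, say $y-t$ and $y'-t'$.

- If $y=y'$ and $t<t'$, use example $(j,y)$ and $\delta=t'\mathbf e_j$. The true differences are $(t'-t)\mathbf e_j$ and $0$, which are at least $8A\varepsilon t'$ apart.
- If $y<y'$, use example $(j,y)$ and $\delta=t\mathbf e_j$. The true differences are $0$ and $t\mathbf e_j$, and $t>4A\varepsilon t$.

Both cases are contradictions. Hence all $(\lfloor N/d\rfloor|T|)^d$ offsets have different caches. ∎

**Proof of Theorem 5.** Fix a smooth $\psi$, compactly supported in the open unit ball, with $\|\nabla^2\psi\|\le\frac14$ and $\nabla\psi(0)\ne0$. Fix a power of two $K\ge1$ with $K\|\nabla\psi(0)\|>6A\sqrt d$. Take $p_0$ so large that $p\geq p_0$ implies $K\varepsilon\le\frac18$ and $2^{R/4}\ge2\sqrt d$.

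For each scale $t=2^{B+r}$ with $R/2\le r<3R/4$, take the points
$$v\in[\tfrac54t,\tfrac74t]^d\cap(2K\varepsilon t)\mathbb Z^d,$$
and give each the radius $\rho_v=K\varepsilon t$. Let $T$ be the set of these points over all scales. Its size does not depend on $B$ and is at least $\frac R4(4K\varepsilon)^{-d}$. Each $v$ lies in $\mathbb F^d$ and has $2\|v\|\le M$. The open balls of radius $\rho_v$ about the points $v$ are disjoint and lie in $(0,M)^d$.

For every subset $E\subseteq\{1,\dots,N\}\times T$, reserve a cube $o_E+[0,M]^d$ inside $(0,1)^d$. These cubes can be made disjoint simultaneously over all $(p,e,N)$ and all $B\le B_0(p,e,N)$. Indeed, for a fixed triple their total side length is $\sum_{B\le B_0}2^{N|T|}2^{B+R}$. Choose $B_0$ so that this is below $2^{-m-2}$ for the $m$th triple in an enumeration, and place the cubes along the diagonal.

Define
$$\phi(w)=\tfrac38\|w\|^2+\sum_{p,e,N,B,E}\ \sum_{(i,v)\in E}\rho_v^2\,\psi\!\left(\frac{w-o_E-i\mathbf e_1-v}{\rho_v}\right).$$
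The bumps have disjoint supports, so every finite sum of them has a $\frac14$-Lipschitz gradient. In a bounded region, only finitely many of the disjoint balls exceed any given radius. The series and its gradient therefore converge locally uniformly. It follows that $\phi$ is $\frac12$-strongly convex with $1$-Lipschitz gradient.

By construction,
$$\Delta_i(o_E,v)=\tfrac34v+\mathbf 1[(i,v)\in E]\,\rho_v\nabla\psi(0).$$
The error allowed at a point $v$ of scale $t$ is at most $3A\sqrt d\,\varepsilon t<\frac12\rho_v\|\nabla\psi(0)\|$. Thus $\operatorname{cache}(o_E)$ determines $E$, and the cache has at least $N|T|$ bits.

For the converse we use a theorem of Kolmogorov and Tikhomirov (1959). The $1$-Lipschitz real functions on $[-1,1]^d$ that vanish at $0$ have a uniform $\varepsilon$-net of size $\exp(O_d(\varepsilon^{-d}))$. Hence, for each $i$ and each of the $R$ scales $t=2^{B+r}$, we can describe $\Delta_i(o,\cdot)$ on $[-2t,2t]^d$ to error $\varepsilon Lt$ with $O_d(2^{dp})$ bits. The decoder uses the scale with $t\le\|\delta\|_\infty<2t$, and returns $0$ when $\delta=0$. ∎

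**Proof of Proposition 8.** We adapt the classical count of threshold functions (Muroga, 1965). For $2\le j\le d$, consider the deltas
$$\delta=\eta\,(m_1,\dots,m_{j-1},1,0,\dots,0)\in\mathbb F^d,\qquad m_l\in\{0,\dots,2^p-1\}.$$
Choose $o_1,\dots,o_d$ in order, keeping them linearly independent over $\mathbb Q$. At step $j$ the sums $\sum_{l<j}m_lo_l$ take $2^{p(j-1)}$ distinct values, and $-o_j$ can be placed in any gap between or beyond them. Different gaps give different signs of $o^T\delta$ for some $\delta$. This produces at least $2^{pd(d-1)/2}$ offsets with distinct sign patterns.

Scale these offsets up until $2|o^T\delta|\ge\|\delta\|^2+\eta$ for all the deltas above. Then $\operatorname{clip}(2o^T\delta+\|\delta\|^2)$ has the sign of $o^T\delta$, and so does the decoder's output. The offsets therefore need distinct caches. ∎

### A.2 Probes for a definable family

A *definable family* is the collection of fibers of one definable set. We use the following standard results (van den Dries, 1998).

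- **Choice.** A point can be selected definably from each nonempty member of a definable family.
- **Cell decomposition.** A definable set is a finite union of cells. If the parameters are listed first, the nonempty fibers of each cell are connected cells of one fixed type. A definable set with empty interior has measure zero. A definable function on an open set is $C^1$ outside a relatively closed definable set with empty interior.
- **Monotonicity.** For a definable family of univariate functions, there is a uniform bound on the number of points and intervals needed to make each member $C^1$ and weakly monotone on every interval.
- **Trivialization and triangulation.** Each member of a definable family is the image of one of finitely many fixed sets, under a homeomorphism depending definably on the parameter. Each fixed set is a union of open simplices of a finite complex.

We also need two combinatorial facts. An *atom* of a finite collection of sets is a maximal set of points that belong to exactly the same members.

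**Fact A** (Basu, 2010). *For a fixed definable family of subsets of $\mathbb R^d$, the atoms of any $m\ge1$ members have $O(m^d)$ connected components in total.*

Basu states this for closed families. The general case follows because every definable set is a Boolean combination of closed definable sets, and finitely many families can be merged by adding a discrete parameter.

**Fact B** (distality of real closed fields; Simon, 2013; Chernikov and Simon, 2015). *For every semialgebraic family $(S_t)$ in $\mathbb R^d$ defined over $\mathbb Q$, there is a semialgebraic family $(W_{t_1,\dots,t_r})$ defined over $\mathbb Q$ with the following property. For every finite parameter set $T$ with $|T|\ge2$ and every $o$, there are $t_1,\dots,t_r\in T$ such that $W_{t_1,\dots,t_r}$ contains $o$ and lies in one atom of $\{S_t:t\in T\}$.*

For $a,a'\in(0,\infty)^k$, let $\rho(a,a')=\max_j|\ln a_j-\ln a'_j|$. The next two lemmas share the following setting.

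A parameter $z$ includes two numbers $0<\alpha<\beta$, and $Q=(\alpha,\beta)^k$. A definable function $U(o,a;z)\in[1,2]$ is given for $a\in Q$ and $o\in O_z$, where $(O_z)$ is a definable family in $\mathbb R^d$. Its logarithm $u=\ln U$ satisfies
$$|u(o,a;z)-u(o,a';z)|\le\rho(a,a'). \tag{3}$$
No continuity in $o$ is assumed. We usually suppress $z$. Paths are continuous and definable, and $\operatorname{Var}$ denotes total variation.

**Lemma 9.** *There are a finite definable partition of $\{(o,z):o\in O_z\}$ and $J=d(k+1)$ definable functions $\sigma_j(o;z)\in(\alpha,\beta)\cup[1,2]$ with the following property. On each fiber $P$ of each piece, the $\sigma_j$ are continuous. Moreover, for every path $\gamma:[0,1]\to P$ and every $a\in Q$,*
$$|u(\gamma(1),a)-u(\gamma(0),a)|\le2\sum_{j=1}^J\operatorname{Var}(\ln\sigma_j\circ\gamma). \tag{4}$$

**Proof.** We use induction on $d$. The case $d=0$ is trivial. Every construction below is a first-order definition with $z$ as a variable. The logarithm need not be definable, since $\nabla u=\nabla U/U$.

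*Step 1: thin sets may be discarded.* Call a definable set of pairs $(o,z)$ *thin* if all its fibers have empty interior in $\mathbb R^d$. Decompose a thin set into cells, with $z$ listed first. For each cell, deleting one fixed coordinate of $o$ maps every fiber homeomorphically onto a subset of $\mathbb R^{d-1}$. Apply the induction hypothesis there, pull the result back, and pad the list of functions with the constant $1$. This proves the lemma on any thin set, and finite unions of thin sets are thin.

In particular we may assume that $O_z$ is open. Let $S\subset O_z\times Q$ be the set of points having no neighborhood on which $U$ is $C^1$. It has measure zero. Discard the thin set of $o$ for which $\{o\}\times Q\subset S$.

Also discard every $o$ at which $u(\cdot,a)$ is discontinuous for some $a$. By (3), continuity at $o$ for all rational $a$ implies continuity at $o$ for all $a$. The discarded set is therefore a countable union of null sets. It is also definable, so it is thin.

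For the remaining offsets, define the nonempty set
$$V(o)=\{\nabla_ou(o,a):(o,a)\notin S\}.$$
If $(o(t),a(t))$ is a differentiable curve outside $S$, the chain rule and (3) give
$$\big|\nabla_ou(o,a)^T\dot o\big|\le\Big|\frac{d}{dt}u(o(t),a(t))\Big|+\sum_{l=1}^k\Big|\frac d{dt}\ln a_l(t)\Big|. \tag{5}$$

*Step 2: $V(o)$ is bounded outside a thin set.* Suppose not. Then for some $z$ and some coordinate, say the first, the first coordinates of the vectors in $V(o)$ are unbounded for every $o$ in an open set. Take a segment $I$ of length $\lambda>0$ in this set, parallel to $\mathbf e_1$.

For $K>0$ and $o\in I$, choose $a^K(o)$, definably in $(K,o)$, so that
$$(o,a^K(o))\notin S\qquad\text{and}\qquad|\partial_{o_1}u(o,a^K(o))|\ge K.$$
After finitely many points are removed, $I$ splits into at most $m$ intervals on which $U(o,a^K(o))$ and all coordinates of $a^K(o)$ are $C^1$ and monotone. Here $m$ does not depend on $K$. Integrating (5) over these intervals gives
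$$K\lambda\le m\big(\ln2+k\ln(\beta/\alpha)\big),$$
which is false for large $K$. So we may discard the offsets where $V(o)$ is unbounded.

*Step 3: choosing the probes.* By definable choice and (2), there are definable points $a^1(o),\dots,a^d(o)\in Q$, with $(o,a^i(o))\notin S$, such that every vector of $V(o)$ has the form
$$\sum_{i=1}^dc_i\,\nabla_ou(o,a^i(o)),\qquad|c_i|\le2.$$
If $V(o)$ has rank below $d$, the extra points are chosen arbitrarily outside $S$. Let the functions $\sigma_j$ be the $dk$ coordinates of the points $a^i(o)$ together with the $d$ values $U(o,a^i(o))$.

After discarding one more thin set, the remaining fiber $P$ is open and the $\sigma_j$ are $C^1$ on it. Applying (5) to each probe gives
$$|\nabla_ou(o,a)^Th|\le2\sum_j|\nabla\ln\sigma_j(o)^Th| \tag{6}$$
for all $o\in P$, all $h\in\mathbb R^d$ and all $a$ with $(o,a)\notin S$.

*Step 4: integration.* For almost every $a$, the set $\{o:(o,a)\in S\}$ is null. Fix such an $a$ and a path $\gamma$ in $P$. By Fubini's theorem, for almost every small vector $\xi$ we have $(\gamma(t)+\xi,a)\notin S$ for almost every $t$.

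The function $t\mapsto U(\gamma(t)+\xi,a)$ is definable, and it is continuous by Step 1. It is therefore piecewise monotone and $C^1$, hence absolutely continuous, and so is its logarithm. Integrating (6) yields
$$|u(\gamma(1)+\xi,a)-u(\gamma(0)+\xi,a)|\le2\sum_j\int_0^1|\nabla\ln\sigma_j(\gamma(t)+\xi)^T\dot\gamma(t)|\,dt.$$
The path has finite length, and each $\nabla\ln\sigma_j$ is uniformly continuous near it. Letting $\xi\to0$ proves (4) for this $a$. Such $a$ are dense in $Q$, so (3) gives (4) for all $a$. ∎

**Lemma 10.** *There is a constant $C_1\geq1$, depending only on the family $U$, with the following property. Let $P$ be a fiber from Lemma 9, let $\theta>0$ and $c_1,\dots,c_J>0$, and put*
$$Y=\{o\in P:\ c_j/(1+\theta)\le\sigma_j(o)\le c_j\ \text{for all } j\}.$$
*If $o$ and $o'$ lie in the same connected component of $Y$, then $|u(o,a)-u(o',a)|\le C_1\theta$ for all $a\in Q$.*

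**Proof.** The sets $Y$ form a definable family, with parameters $z$, $c$, $\theta$ and the index of the piece. In a union of open simplices of a fixed finite complex, two points of one component are joined by a polygonal path through barycenters, with a bounded number of segments. By trivialization and triangulation, $o$ and $o'$ are thus joined in $Y$ by a path $\gamma$ from one fixed definable family.

Each function $\sigma_j\circ\gamma$ is continuous and has at most $m$ monotone pieces, where $m$ depends only on that family. Its logarithm ranges over an interval of length at most $\theta$, so $\operatorname{Var}(\ln\sigma_j\circ\gamma)\le m\theta$. Now apply (4). ∎

### A.3 The upper bounds

**Proof of Theorem 6.** We apply the lemmas to the distance from the graph of the clipped difference map.

*The distance functions.* Put $k=d+n$ and $z=(x,\eta,M)$, and take $\alpha=\eta/2$ and $\beta=2M$. The graph is
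$$\Gamma_o=\big\{\big(\delta',\operatorname{clip}(g(o+\delta';x)-g(o;x))\big):\delta'\in\mathbb R^d\big\}\subset\mathbb R^k.$$
For $v\in\mathbb R^k$, let $\bar v$ be the vector of magnitudes of its coordinates, with zeros replaced by $\eta$. For each sign pattern $s\in\{-1,0,1\}^k$, define
$$U_s(o,a;z)=\min\Big(2,\ \inf\{\exp\rho(a,\bar v):v\in\Gamma_o,\ \operatorname{sign}v=s\}\Big),$$
where $\inf\emptyset=\infty$. The function $\exp\rho$ is semialgebraic, so $U_s$ is definable. Its logarithm $u_s$ is a truncated distance function, so it satisfies (3).

Apply Lemmas 9 and 10 to each $U_s$, with $O_z=\mathbb R^d$. This gives partitions, functions $\sigma^s_j$, and a common constant $C_1$, all depending only on $g$.

*The cache.* Let $p'=p+\lceil\log_2(4C_1)\rceil$ and $\theta=2^{-p'}$. Let $G$ be the set of floating point numbers with $p'$ mantissa bits in $[\eta/2,2M]\cup[1,2]$. Then $|G|=O_g(2^{p+e})$. For every possible value $y$ of a function $\sigma_j^s$, the interval $[y,(1+\theta)y]$ contains a point of $G$.

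For each example $x_i$ and each pattern $s$, collect the following subsets of $\mathbb R^d$, taken at $z=(x_i,\eta,M)$:

- the fibers of the pieces of the partition;
- the sets $\{o:\sigma^s_j(o;z)\le c\}$, for $j\le J$ and $c\in G$.

These are $O_g(N2^{p+e})$ members of one fixed definable family. By Fact A, their atoms have $O_g\big((N2^{p+e})^d\big)$ connected components. Fix a representative in each component, and let $\operatorname{cache}(o)$ be the number of the component containing $o$. This takes $d(p+e+\log_2N)+O_g(1)$ bits.

Suppose $o$ and $o'$ lie in a connected subset of one atom. For each $i$ and $s$, that subset lies in a set $Y$ as in Lemma 10. To see this, take $c_j$ to be the least point of $G$ that is at least $\sigma_j^s(o)$, which is the same throughout the atom. Hence
$$|u_s(o,a;x_i,\eta,M)-u_s(o',a;x_i,\eta,M)|\le C_1\theta\le\varepsilon/4\qquad\text{for all } i,\ s \text{ and } a\in Q. \tag{7}$$

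*The decoder.* Let $o'$ be the representative named by the cache. On input $(i,\delta)$, the decoder returns $y=\operatorname{clip}\Delta_i(o',\delta)$ with each coordinate rounded to the nearest point of $\mathbb F$. This rounding has relative error at most $\varepsilon/2$.

The point $v'=(\delta,y)$ lies in $\Gamma_{o'}$, and its nonzero coordinates have magnitudes in $[\eta,M]$. So $a=\bar v'$ lies in $Q$, and $u_s(o',a)=0$ for $s=\operatorname{sign}v'$. By (7), $u_s(o,a)\le\varepsilon/4<\ln2$.

There is therefore a point
$$v=(\delta',\operatorname{clip}\Delta_i(o,\delta'))\in\Gamma_o$$
with the same signs as $v'$ and with $\rho(\bar v,\bar v')<\varepsilon/3$. Corresponding coordinates of $v$ and $v'$ are either both zero or have ratio between $\exp(-\varepsilon/3)$ and $\exp(\varepsilon/3)$. Since $\varepsilon\le\frac18$,
$$1-\varepsilon\le(1-\tfrac\varepsilon2)\exp(-\tfrac\varepsilon3)\qquad\text{and}\qquad(1+\tfrac\varepsilon2)\exp(\tfrac\varepsilon3)\le1+\varepsilon.$$
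Both requirements of stability follow. ∎

**Proof of Theorem 7.** In the real field, choice and cell decomposition introduce no new real constants. The family of sets in the preceding proof is thus semialgebraic over $\mathbb Q$. Given the format, each member we used is specified by an example index, a point of $G$ and one of boundedly many labels.

Apply Fact B to this family. Decompose the resulting family $W$ into cells over $\mathbb Q$, with its parameters listed first. The host caches the $r=O_g(1)$ members that Fact B supplies for $o$, and the number of the cell whose fiber contains $o$. This takes $O_g(p+e+\log N)$ bits.

That fiber is connected and lies in one atom. Let $o'$ be its definably chosen representative. Then (7) holds, so rounding $\operatorname{clip}\Delta_i(o',\delta)$ gives a stable scheme, as before.

It remains to compute this rounded value. For each cell and each coordinate $l$, the statement
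$$\operatorname{clip}(\Delta_i(o',\delta))_l\le y$$
is a fixed first-order formula in $\delta$, $x_i$, $\eta$, $M$, $y$ and the parameters of the cached members. By quantifier elimination, it is decided by the signs of a fixed list of integer polynomials in these arguments. Binary search over the midpoints between consecutive elements of $\mathbb F$ finds the rounded value with $O(p+e)$ such decisions. Only $x_i$ and the $r$ cached examples are read.

All the arguments are floating point numbers. Each polynomial is therefore a sum of $h=O_g(1)$ terms $m2^E$, where $m$ is an integer with $|m|<2^\ell$ and $\ell=O_g(p)$. The exponent $E$ has $O_g(p+e+\log(2+|B|))$ bits.

To find the sign of such a sum, delete zero terms and sort the rest by exponent. If at most one term remains, the sign is immediate. If the largest exponent exceeds the next by more than $\ell+\log_2h$, the first term determines the sign. Otherwise, replace the first two terms by their exact sum, update $\ell$, and repeat. There are at most $h$ rounds, and each increases $\ell$ by at most a constant factor. Each sign thus costs $O_g(1)$ operations on integers of the stated length. ∎
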